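# A Short Proof of Top-k Interpretation Robustness via Rényi Divergence, with the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen, Liu, Xia and Gan certify interpretation maps by bounding the Rényi divergence needed to replace $k_0$ of the top-$k$ pixels. Their proof uses exchange arguments and a KKT system. We replace it with one identity and a term-by-term comparison. Our results are threefold. First, we find the exact minimum divergence for every order $\alpha\in[1,\infty)$. Second, we show that the threshold stated by Liu et al. is false in general, and determine when it equals the exact one. It always does when $k_0=1$. Third, we derive corrected certificates for Laplacian, Gaussian and generalized normal noise, including a finite-sample version.

**Keywords:** Rényi Divergence, Differential Privacy, Robustness, Interpretation, Randomized Smoothing

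## 1. Introduction

An interpretation map scores each pixel by its influence on a prediction. Small input perturbations can change which pixels score highest [17]. As a defense, Liu et al. [1] proposed Rényi-Robust-Smooth, which averages rank scores over noisy copies of the image.

Their certificates all rest on one theorem [1, Theorem 2]. (We refer throughout to the arXiv version of July 2021.) Let $m_1\ge\dots\ge m_n$ be a normalized map. The top-$k$ overlap falls below $\beta$ once $k_0=\lfloor(1-\beta)k\rfloor+1$ pixels are replaced. Put
$$I=\{k-k_0+1,\dots,k\},\qquad J=\{k+1,\dots,k+k_0\},\qquad \mathcal S=I\cup J.$$
The theorem asserts that the overlap is preserved as long as the order-$\alpha$ Rényi divergence between the maps is at most
$$\epsilon_{\rm robust}=-\ln\Big(2k_0M+\sum_{i\notin\mathcal S}m_i\Big),\qquad M=\Big(\frac1{2k_0}\sum_{i\in\mathcal S}m_i^{1-\alpha}\Big)^{\frac1{1-\alpha}}.\tag{1}$$
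For $\alpha=1$, $M$ is the geometric mean.

**A Motivating Example.** Take $n=4$, $k=2$, $\beta=1/2$ and $\alpha=2$, so that $k_0=2$. The maps
$$m=(0.40,\,0.40,\,0.19,\,0.01),\qquad q=(0.10,\,0.10,\,0.60,\,0.20)$$
have disjoint top-2 sets. Nevertheless,
$$\sum_i\frac{q_i^2}{m_i}<5.95,\qquad \sum_i\frac{m_i^2}{q_i}<3.27,\qquad e^{\epsilon_{\rm robust}}=\frac1{16}\sum_i\frac1{m_i}>6.25.$$
The divergence is therefore below (1) in both directions. An interpreter that outputs $m$ at one input and $q$ at all others satisfies the hypothesis of the theorem and violates its conclusion. This raises the question:

**What is the correct threshold, and how simply can it be proved?**

**Our main theoretical contribution** is Theorem 2, which answers both parts. After rescaling the perturbed map, the divergence splits into nonnegative costs, one per pixel. We keep $2k_0$ of these costs and bound each by monotonicity. The lower bound needs no exchange argument, no multipliers and no information about a minimizer.

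We do not prove the statement of [1] as printed, since it is false. We solve the minimization problem behind it exactly, and recover (1) whenever (1) is the true minimum. Section 5 shows that the certified radii of [1] also need correction.

**Related Works.** The case $k=1$ is Lemma 1 of Li et al. [2], which is proved by exchanges and constrained optimization. Liu et al. [1] extend that method. Hu et al. [3, 4] reuse it for attention and concept vectors, with a different formula that we do not examine. We know of no simpler proof or earlier correction. Top-$k$ overlap is certified by other means in [5, 6], and [7] treats smoothed classifiers with general $f$-divergences.

Our ingredients are classical. The cost function is a multiple of the $\alpha$-divergence between unnormalized measures, and its link to Rényi divergence through rescaling is known [8, 9]. Pooling entries at a common level is familiar from isotonic regression [10]. Separating the top $k$ items by a level is used in bandit subset selection [11]. The dimension obstruction in Section 5.2 is due to [12, 13, 14].

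## 2. Preliminaries

**Measure of Interpretation Robustness.** Let $h$ map images in $\mathbb R^n$ to probability vectors. Fix an image $x$ and put $m=h(x)$. Number the pixels so that $m_1\ge\dots\ge m_n$ and $[k]=\{1,\dots,k\}$ is the reported top-$k$ set. We assume $m_n>0$; Appendix A treats zero entries.

A *top-$k$ set* of a vector is any set of $k$ indices whose entries are at least as large as all the other entries. A probability vector is *bad* if one of its top-$k$ sets omits at least $k_0$ elements of $[k]$. Ties are thus resolved by the attacker. We assume $1\le k_0\le\min(k,n-k)$, since no vector is bad for larger $k_0$.

**Definition 1 ($\beta$-Top-$k$ Robustness).** The map $h$ is *$\beta$-top-$k$ robust* at $x$ against $\ell_d$ attacks of size $L$ if $h(\tilde x)$ is not bad whenever $\|\tilde x-x\|_d\le L$.

**Rényi Differential Privacy.** Write
$$\ln_\alpha s=\frac{s^{\alpha-1}-1}{\alpha-1}\quad(\alpha>1),\qquad \ln_1 s=\ln s.$$
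This function is strictly increasing and vanishes at $1$. The Rényi divergence $D=D_\alpha(Q\|P)$ is determined by
$$\ln_\alpha(e^{D})=\mathbb E_Q\Big[\ln_\alpha\frac{dQ}{dP}\Big],\tag{2}$$
and is infinite unless $Q\ll P$. For $\alpha=1$ it is the KL divergence. A randomized function is *$(\alpha,\epsilon,L)$-RDP* if its output laws have divergence at most $\epsilon$ at any two inputs within $\ell_d$ distance $L$ [15, 1].

**Definition 2 (Rényi Robustness).** The map $h$ is *$(\alpha,\epsilon,L)$-Rényi robust* at $x$ if $D_\alpha(h(\tilde x)\|h(x))\le\epsilon$ whenever $\|\tilde x-x\|_d\le L$.

Liu et al. impose this on all ordered pairs of nearby inputs, so our hypothesis is weaker than theirs. We also repair two misprints in [1]. Its Definition 3 has a product in place of a sum, and its index range for $\mathcal S$ has two more elements than its verbal description. Neither repair affects the motivating example.

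## 3. The Rényi-Robust-Smooth Method

The method of [1] takes a measurable base interpreter $g$ and scores $v_1\ge\dots\ge v_n\ge0$ that sum to $1$. Let $y(z)$ assign the score $v_j$ to the pixel ranked $j$-th by $g(z)$, with ties broken by a fixed rule. Then $y(z)$ is a probability vector.

The noise $\delta$ has independent coordinates of variance $\sigma^2$, with density proportional to
$$\exp(-|z/\sigma^*|^b),\qquad \sigma^*=\sigma\sqrt{\Gamma(1/b)/\Gamma(3/b)}.$$
It is Laplacian for $b=1$ and Gaussian for $b=2$. From $T$ independent draws, the method outputs
$$\hat m=\frac1T\sum_{j=1}^T y(x+\delta_j),\qquad\text{an estimate of}\qquad h(x)=\mathbb E\,y(x+\delta).$$

## 4. Certifiable Robustness with the Exact Threshold

Section 4.1 certifies the expected output $h$. Section 4.2 accounts for sampling.

### 4.1. The Expected Output

The first step is a case of the data-processing inequality [16]. We include its proof.

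**Theorem 1 (RDP → Rényi robustness).** *Let $y$ be a measurable function whose values are probability vectors. For any laws $P,Q$ on its domain,*
$$D_\alpha(\mathbb E_Qy\,\|\,\mathbb E_Py)\le D_\alpha(Q\|P).$$
*In particular, if an $(\alpha,\epsilon,L)$-RDP function outputs probability vectors, its expectation is $(\alpha,\epsilon,L)$-Rényi robust.*

*Proof.* We may assume that $\rho=dQ/dP$ exists. Put $p=\mathbb E_Py$ and $q=\mathbb E_P[\rho y]$. Coordinates with $p_i=0$ have $y_i=0$ almost surely and can be dropped. The function $\varphi(s)=s\ln_\alpha s$ is convex, so Jensen's inequality under the law $y_i\,dP/p_i$ gives
$$p_i\,\varphi(q_i/p_i)\le\mathbb E_P[y_i\,\varphi(\rho)].$$
Sum over $i$, and use $\sum_iy_i=1$ and (2). For the last assertion, take $y$ to be the identity. ∎

For the main theorem, define the cost of moving a score from $p>0$ to $u\ge0$ by
$$c(u,p)=u\ln_\alpha(u/p)-u+p,\qquad c(0,p)=p.$$
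For example, $c(u,p)=(u-p)^2/p$ when $\alpha=2$. For a level $t\ge0$, put
$$w_i(t)=\begin{cases}\min(m_i,t)&i\in I,\\ \max(m_i,t)&i\in J,\\ m_i&i\notin\mathcal S,\end{cases}\qquad F(t)=\sum_{i\in\mathcal S}c(w_i(t),m_i).$$
Thus $F(t)$ is the cost of pushing $I$ down to $t$ and $J$ up to $t$. A pixel already on the required side of $t$ pays nothing. Our threshold is
$$\epsilon^*=-\ln\Big(1-\inf_{t\ge0}F(t)\Big).$$

**Theorem 2 (Rényi robustness → $\beta$-top-$k$ robustness).** *Let $\alpha\in[1,\infty)$.*

*(i) Every bad $q$ satisfies $D_\alpha(q\|m)\ge\epsilon^*$. Hence $(\alpha,\epsilon,L)$-Rényi robustness with $\epsilon<\epsilon^*$ implies $\beta$-top-$k$ robustness against attacks of size $L$.*

*(ii) Some bad $q$ attains equality. Moreover, $\epsilon^*=-\ln\sum_{i=1}^n w_i(t^*)$, where $t^*\in[m_{k+k_0},m_{k-k_0+1}]$ solves*
$$\sum_{i\in\mathcal S}\ln_\alpha\frac{w_i(t^*)}{m_i}=0.\tag{3}$$

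*(iii) We have $\epsilon^*\le\epsilon_{\rm robust}$, with equality if and only if $m_{k+1}\le M\le m_k$. In particular, equality holds when $k_0=1$.*

Part (i) is the whole certificate. Parts (ii) and (iii) show that it is optimal under Definition 2 and compare it with (1). Appendix A covers the endpoint $\epsilon=\epsilon^*$.

*Proof of (i).* We have $c(p,p)=0$, $\partial_uc=\alpha\ln_\alpha(u/p)$ and $\partial_pc=1-(u/p)^\alpha$. So $c$ is positive off the diagonal and grows as its arguments move apart:
$$c(u,p)\ge c(t,p')\qquad\text{if }\ u\le t\le p'\le p\ \text{ or }\ u\ge t\ge p'\ge p.\tag{4}$$
For a probability vector $q$ with $D=D_\alpha(q\|m)$ and any $\lambda>0$, equation (2) gives $\sum_iq_i\ln_\alpha(\lambda q_i/m_i)=\ln_\alpha(\lambda e^D)$. Therefore
$$\sum_{i=1}^n c(\lambda q_i,m_i)=\lambda\ln_\alpha(\lambda e^D)+1-\lambda.\tag{5}$$

Let $q$ be bad, and put $u=e^{-D}q$. Some top-$k$ set $K$ of $u$ omits pixels $a_1<\dots<a_{k_0}$ of $[k]$ and contains pixels $b_1<\dots<b_{k_0}$ outside $[k]$. Let $t=\min_{i\in K}u_i$. Since $a_j\le k-k_0+j$ and $b_j\ge k+j$,
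$$u_{a_j}\le t\le u_{b_j},\qquad m_{a_j}\ge m_{k-k_0+j},\qquad m_{b_j}\le m_{k+j}.$$
The term of $F(t)$ with index $k-k_0+j$ is zero unless $t<m_{k-k_0+j}$. In that case (4) bounds it by $c(u_{a_j},m_{a_j})$. Likewise, the term with index $k+j$ is at most $c(u_{b_j},m_{b_j})$. Summing and applying (5) with $\lambda=e^{-D}$, we get
$$F(t)\le\sum_{i=1}^nc(u_i,m_i)=1-e^{-D}.$$
Hence $D\ge\epsilon^*$. ∎

*Proof of (ii).* For $t>0$, the derivative $F'(t)=\alpha\sum_{i\in\mathcal S}\ln_\alpha(w_i(t)/m_i)$ is continuous and nondecreasing. It is nonpositive at $m_{k+k_0}$ and nonnegative at $m_{k-k_0+1}$. So $t^*$ exists and minimizes $F$.

Write $w=w(t^*)$ and $Z=\sum_iw_i$. Every entry with $w_i\ne m_i$ equals $t^*$, so (3) gives
$$F(t^*)=t^*\sum_{i\in\mathcal S}\ln_\alpha(w_i/m_i)+1-Z=1-Z.$$
Comparing this with (5) for $q=w/Z$ and $\lambda=Z$ yields $D_\alpha(q\|m)=-\ln Z=\epsilon^*$. Finally, $w_i\ge t^*$ on $([k]\setminus I)\cup J$ and $w_i\le t^*$ elsewhere, so $q$ is bad. ∎

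*Proof of (iii).* The definition of $M$ says that $\sum_{i\in\mathcal S}\ln_\alpha(M/m_i)=0$. Hence
$$\inf F\le F(M)\le\sum_{i\in\mathcal S}c(M,m_i)=\sum_{i\in\mathcal S}m_i-2k_0M=1-e^{-\epsilon_{\rm robust}}.$$
If $m_{k+1}\le M\le m_k$, then $w_i(M)=M$ on $\mathcal S$ and $F'(M)=0$, so both inequalities are equalities. Otherwise $F(M)$ omits the positive term $c(M,m_k)$ or $c(M,m_{k+1})$, and the second inequality is strict. When $k_0=1$, $M$ is a mean of $m_k$ and $m_{k+1}$ and lies between them. ∎

Equation (3) says that $t^*$ is the power mean of order $1-\alpha$ of the scores that actually move. So $\epsilon^*$ has the same form as (1), with $\mathcal S$ replaced by the set of moved pixels and $2k_0$ by its size. The proof in [1] goes wrong by forcing every pixel of $\mathcal S$ to the common level. In the motivating example $t^*=1/35$ and pixel 3 does not move, giving $\epsilon^*\approx1.29$ against $\epsilon_{\rm robust}\approx1.93$.

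It remains to bound the divergence of the noise. With $a_+=\max(a,0)$, define
$$\psi_\alpha(s)=\frac1{\alpha-1}\ln\Big(\frac{\alpha}{2\alpha-1}e^{(\alpha-1)s}+\frac{\alpha-1}{2\alpha-1}e^{-\alpha s}\Big),$$
$$\kappa(s)=\sum_{j=1}^{b/2}\binom b{2j}\frac{\Gamma((b+1-2j)/b)}{\Gamma(1/b)}\,n^{(1-2j/d)_+}\,s^{2j}\qquad(b\text{ even}).$$

**Theorem 3 (Noise level → RDP).** *The mechanism $x\mapsto x+\delta$ is $(\alpha,\epsilon,L)$-RDP in each of these cases:*

*(i) $b=1$, $d=1$, $\alpha>1$, and $\epsilon=\psi_\alpha(\sqrt2L/\sigma)$;*

*(ii) $b=2$, $d\in[1,\infty]$, $\alpha\ge1$, and $\epsilon=\alpha\,n^{(1-2/d)_+}L^2/(2\sigma^2)$;*

*(iii) $b$ even, $d\in[1,\infty]$, $\alpha=1$, and $\epsilon=\kappa(L/\sigma^*)$.*

*Proof.* Let $\Delta=\tilde x-x$ with $\|\Delta\|_d\le L$. Rényi divergence adds over independent coordinates, and comparison of norms gives $\|\Delta\|_{2j}^{2j}\le n^{(1-2j/d)_+}L^{2j}$.

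In one dimension, a shift by $a$ has divergence $\psi_\alpha(|a|/\sigma^*)$ for Laplacian noise of scale $\sigma^*=\sigma/\sqrt2$, and $\alpha a^2/(2\sigma^2)$ for Gaussian noise [15, Propositions 6 and 7]. This proves (ii). The function $\psi_\alpha$ is convex and nonnegative with $\psi_\alpha(0)=0$. It is therefore nondecreasing and superadditive on $[0,\infty)$, which proves (i).

For (iii), coordinate $i$ contributes $\mathbb E[(\delta_i+\Delta_i)^b-\delta_i^b]/(\sigma^*)^b$. Expand by the binomial theorem. Odd moments vanish, and $\mathbb E(\delta_i/\sigma^*)^r=\Gamma((r+1)/b)/\Gamma(1/b)$ for even $r$. Summing over $i$ and applying the norm bound gives $\kappa(L/\sigma^*)$. ∎

Apply Theorem 1 to the laws of $x+\delta$ and $\tilde x+\delta$, and then apply Theorem 2. This gives Table 1.

| Attack | Noise | $h$ is $\beta$-top-$k$ robust for every $L$ below |
|---|---|---|
| $d=1$ | Laplacian | $\frac{\sigma}{\sqrt2}\sup_{\alpha>1}\psi_\alpha^{-1}(\epsilon^*(\alpha))$ |
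| $d\in[1,\infty]$ | Gaussian | $\sigma\,n^{-(1/2-1/d)_+}\sup_{\alpha\ge1}\sqrt{2\epsilon^*(\alpha)/\alpha}$ |
| $d\in[1,\infty]$ | Generalized normal, $b$ even | $\sigma^*\kappa^{-1}(\epsilon^*(1))$ |

*Table 1: Certified attack sizes. Compared with [1, Table 1], $\epsilon^*$ replaces $\epsilon_{\rm robust}$, the Laplacian constants follow [15], and powers of $n$ appear when $d>2$.*

### 4.2. The Trade-off between Robustness and Sample Size

The monotonicity (4) also gives a certificate for $h$ that can be computed from $T$ samples. For $\eta>0$, sort $\hat m$ in decreasing order, subtract $\eta$ from the entries indexed by $I$, and add $\eta$ to those indexed by $J$. Call the result $m'$, and put
$$\hat F(t)=\sum_{i\in I:\,m_i'>t}c(t,m_i')+\sum_{i\in J:\,m_i'<t}c(t,m_i').$$

**Theorem 4 (Trade-off).** *With probability at least $1-2n\exp(-2T\eta^2/v_1^2)$,*
$$\epsilon^*(m)\ge-\ln\Big(1-\inf_{t\ge0}\hat F(t)\Big).$$
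*If $\epsilon^*(m)>0$ and $\theta\in(0,1)$, then $\epsilon^*(m)\ge(1-\theta)\epsilon^*(\hat m)$ except with probability exponentially small in $T$.*

The proof is in Appendix B.

## 5. Counterexamples to the Printed Radii

The failure of (1) is not confined to abstract maps $h$. The next two examples run Rényi-Robust-Smooth itself, with base interpreters allowed by the theorems of [1]. They concern the certificates only, and say nothing about the robustness measured in the experiments of [1].

### 5.1. The Threshold Must Change

Take standard Gaussian noise, $n=4$, $v=(1,0,0,0)$, $k=2$ and $\beta=1/2$. Let $g(z)$ rank first

- pixel 1 if $z_1<1$ and $z_2<0$;
- pixel 2 if $z_1<1$ and $z_2\ge0$;
- pixel 3 if $1\le z_1\le7$;
- pixel 4 if $z_1>7$.

Write $\Phi$ for the standard normal distribution function. At $x=0$ we have $m_1=m_2=\Phi(1)/2>0.4$ and $m_4=\Phi(-7)\le e^{-49/2}$. For $\alpha=2$ this gives $\epsilon_{\rm robust}\ge49/2-\ln16>21$. So [1, Table 1] certifies an $\ell_2$ radius greater than $\sqrt{21}>4$.

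At $\tilde x=(4,0,0,0)$, however, $h(\tilde x)=(a/2,\,a/2,\,1-2a,\,a)$ with $a=\Phi(-3)$. The top-2 overlap is zero.

### 5.2. The Radius Must Depend on the Dimension

Take $d=b=4$, $k=1$, $\beta=1$ and $n\ge8$. Let $v_1=1/2$ and $v_2=1/4$, with the remaining scores equal. Let $g(z)$ rank the pixels in the order $1,2,\dots,n$, except that it swaps the first two when $n^{-1/2}\sum_iz_i>2\sigma$.

At $x=0$, Chebyshev's inequality bounds the swap probability by $1/4$. Hence $m_1\ge7/16$ and $1/4\le m_2\le5/16$. For $\alpha=1$,
$$\epsilon_{\rm robust}=-\ln\big(1-(\sqrt{m_1}-\sqrt{m_2})^2\big)$$
is then bounded away from zero uniformly in $n$. So is the $\ell_4$ radius in [1, Table 1].

At $\tilde x=4\sigma n^{-1/2}(1,\dots,1)$, Chebyshev's inequality makes the swap probability at least $3/4$, and pixel 2 comes first. Since $\|\tilde x\|_4=4\sigma n^{-1/4}$, the printed certificate fails for large $n$.

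## 6. Conclusions

Rescaling the perturbed map by $e^{-D}$ turns top-$k$ certification into a comparison of individual pixel costs. This gives the exact threshold for all $k$, $\beta$ and $\alpha\in[1,\infty)$, and reproves the lemma of Li et al. [2] as the case $k=1$. The formula of Liu et al. equals this threshold precisely when its power mean lies between the $k$-th and $(k+1)$-st scores.

## References

[1] A. Liu, X. Chen, S. Liu, L. Xia, C. Gan. Certifiably robust interpretation via Rényi differential privacy. arXiv:2107.01561, 2021.

[2] B. Li, C. Chen, W. Wang, L. Carin. Certified adversarial robustness with additive noise. NeurIPS, 2019.

[3] L. Hu, Y. Liu, N. Liu, M. Huai, L. Sun, D. Wang. Improving interpretation faithfulness for vision transformers. ICML, 2024.

[4] L. Hu, S. Lai, Y. Hua, S. Yang, J. Zhang, D. Wang. Stable vision concept transformers for medical diagnosis. arXiv:2506.05286, 2025.

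[5] A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.

[6] J. Jia, W. Qu, N. Z. Gong. MultiGuard: Provably robust multi-label classification against adversarial examples. NeurIPS, 2022.

[7] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. ICLR, 2020.

[8] T. Minka. Divergence measures and message passing. Microsoft Research technical report, 2005.

[9] K. Sun. Intrinsic universal measurements of non-linear embeddings. arXiv:1811.01464, 2018.

[10] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[11] E. Kaufmann, S. Kalyanakrishnan. Information complexity in bandit subset selection. COLT, 2013.

[12] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.

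[13] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.

[14] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

[15] I. Mironov. Rényi differential privacy. IEEE CSF, 2017.

[16] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 2014.

[17] A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI, 2019.

## Appendix A. Boundary Cases of Theorem 2

**The endpoint $\epsilon=\epsilon^*$.** If $D_\alpha(q\|m)\le\epsilon^*$, then at least one top-$k$ set of $q$ has the required overlap. The certificate therefore holds at the endpoint when ties are resolved in the defender's favor.

Suppose instead that every top-$k$ set of $q$ omits at least $k_0$ elements of $[k]$. Then $q\ne m$, so $D_\alpha(q\|m)>0$. For small $\theta>0$, the vector $q'=(1-\theta)q+\theta m$ keeps every strict inequality between entries of $q$. Each top-$k$ set of $q'$ is thus a top-$k$ set of $q$, so $q'$ is bad. The right side of (2) is convex in $q$ and vanishes at $m$. Hence $D_\alpha(q'\|m)<D_\alpha(q\|m)\le\epsilon^*$, contradicting Theorem 2(i).

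**Zero entries.** Set $c(0,0)=0$ and $c(u,0)=\infty$ for $u>0$. Then (4) remains true. If $D_\alpha(q\|m)$ is finite, $q$ vanishes wherever $m$ does, so (5) remains true as well. The proof of Theorem 2(i) applies unchanged.

## Appendix B. Proof of Theorem 4

Each coordinate of $y$ lies in $[0,v_1]$. By Hoeffding's inequality and a union bound,
$$\Pr[\|\hat m-m\|_\infty>\eta]\le2n\exp(-2T\eta^2/v_1^2).\tag{6}$$
Suppose that $\|\hat m-m\|_\infty\le\eta$. Sorting does not increase $\ell_\infty$ distance, so $m_i'\le m_i$ on $I$ and $m_i'\ge m_i$ on $J$. By (4), each term of $\hat F(t)$ is at most the corresponding term of $F(t)$. This proves the first assertion.

For the second, $F$ is jointly continuous in $t$ and the positive vector $m$, and attains its minimum on $[0,1]$. So $\epsilon^*$ is continuous at $m$. Since $\epsilon^*(m)>0$, there is an $\eta>0$, independent of $T$, such that $\|\hat m-m\|_\infty\le\eta$ implies $(1-\theta)\epsilon^*(\hat m)\le\epsilon^*(m)$. Now apply (6). ∎
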